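# A Note on Characterizing Unbounded Online Shortest Path Instances by Averaging Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the online shortest path problem on a finite network in which every node can reach the destination, and arc costs take finitely many values and are redrawn at each visit. Boyles and Rambha showed that an instance is unbounded exactly when some policy has a recurrent class with negative average cost. This note gives a short proof based on moving labels only halfway to their Bellman updates. The proof uses no matrix inversion, stationary distribution, linear programming, or tie-breaking rule. In bounded instances it produces a policy that is optimal among all strategies arriving with probability one. A second short argument shows that policy and value iteration detect unbounded instances in finitely many steps, provided that they start from a proper policy and its labels, retain their current choices in ties, and keep scanning every node.

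**Keywords:** online routing; recourse; stochastic shortest paths; negative arc costs; damped value iteration; policy iteration

## 1 Introduction

In the online shortest path (OSP) problem, a traveler learns the costs of the arcs leaving a node upon reaching it, and adapts the route so as to minimize expected cost [13, 15]. If costs can be negative, it may pay to cycle forever. Provan [13] raised the question of recognizing such instances, and Boyles and Rambha [6] answered it with a criterion that policy iteration can check. In this note, we give a simpler proof of their result.

Let $G=(N,A)$ be a directed graph with $n$ nodes, each having a path to the destination $v$. The traveler ends the trip by taking a zero-cost arc from $v$ to an extra node $t\notin N$, and then stays at $t$ for free. On every arrival at $i\in N$, a *node-state* $\theta$ is drawn from a finite set $\Theta_i$ with probability $p^\theta>0$, independently of the past. It fixes the cost $c^\theta_{ij}$ of each arc leaving $i$. Let $M$ be a number larger than every $|c^\theta_{ij}|$.

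A *policy* $\pi$ selects a successor $\pi(i,\theta)$ in each state $(i,\theta)$. A *strategy* may also randomize and depend on the past. We say that $\pi$ *uses* arc $(i,j)$ if $\pi(i,\theta)=j$ for some $\theta$. A *recurrent class* of $\pi$ is a nonempty set $\mathcal C\subseteq N$ that is strongly connected by used arcs and that no used arc leaves. A policy with no recurrent class is *proper*. Equivalently, every node has a path of used arcs to $t$. A proper policy reaches $t$ with probability one, since its chance of doing so within the next $n$ stages is always bounded away from zero.

Write $V_K(i)$ for the expected cost of the first $K$ stages from node $i$, under the policy or strategy being discussed. The instance is *unbounded* if $V_K(i)\to-\infty$ for some policy and node, and *bounded* otherwise. The *average cost* of a recurrent class $\mathcal C$ is $\max_{i\in\mathcal C}\limsup_K V_K(i)/K$, and the class is *negative* if this number is negative.¹

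*Labels* are vectors $L\in\mathbb R^N$, always extended by $L_t=0$. Inequalities between vectors, including strict ones, are to hold at every node of $N$. Define

$$(T^\pi L)_i=\sum_{\theta\in\Theta_i}p^\theta\left(c^\theta_{i,\pi(i,\theta)}+L_{\pi(i,\theta)}\right),\qquad (TL)_i=\sum_{\theta\in\Theta_i}p^\theta\min_j\left\{c^\theta_{ij}+L_j\right\},\tag{1}$$

where $j$ ranges over the successors of $i$. Both maps are continuous and order preserving, and $TL\le T^\pi L$. A policy is *greedy* for $L$ if it attains every minimum in (1), or equivalently if $T^\pi L=TL$. The Bellman equations are $TL=L$.

A negative class plainly makes an instance unbounded. The work lies in producing an optimal solution when there is none, and the obstacle is the possible presence of classes with zero average cost. The theory of Bertsekas and Tsitsiklis [3] excludes these by assumption. Bertsekas and Yu [4] reduce to that theory by perturbing the costs, while Baier et al. [2], working with a related criterion, do so by restructuring the decision process. Guillot and Stauffer [9] use linear programming and a flow decomposition theorem. The shortest earlier route we know is policy improvement in the manner of Howard [11], which is the route taken in [6]. It requires the invertibility of the evaluation equations, a comparison of successive solutions, a tie-breaking rule, and a calculation of the average cost of each new class.

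The proof in Section 2 needs none of these. It rests on one observation: averaging $L$ with $TL$ preserves the *strict* inequality $TL<L$, and under that inequality a greedy policy cannot have a class with zero average cost. Section 3 uses strict inequalities again to prove the algorithmic part of the result.

Several ingredients are known. Averaging is the Krasnoselskii–Mann iteration, commonly used to make undiscounted value iteration converge [1, 14]. Hansen [10, Theorem 2] shows that $TL\le L$ makes greedy policies proper under the assumptions of [3]. Gaubert and Gunawardena [8] use inequalities of this kind to bound average costs, and bound their solutions by means of an associated graph. Our contribution is the use of strictness to dispose of zero-cost classes, together with a bound on the labels that does not involve the probabilities. We have not seen this argument elsewhere.

¹ These notions agree with those of [6]. For a finite irreducible Markov chain, $V_K(i)/K$ converges from every start to the stationary mean of the one-stage cost [12], which is the average cost used there. Our proofs do not need this fact. Also, since node-states are redrawn on arrival, the recurrent classes of the chain on pairs $(i,\theta)$, other than the one at $t$, are exactly the sets $\{(i,\theta):i\in\mathcal C,\ \theta\in\Theta_i\}$.

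## 2 Characterizing bounded instances

We first record what labels reveal about costs. The argument is the usual telescoping of reduced costs.

**Proposition 1.** *Let $L$ be a vector of labels.*

*(i) If $T^\pi L<L$, then every recurrent class of $\pi$ is negative.*

*(ii) If $TL=L$, then $V_K(i)\ge L_i-\|L\|_\infty\Pr(\text{not at } t \text{ after } K \text{ stages})$ under every strategy, and $V_K(i)\to L_i$ under every proper policy that is greedy for $L$.*

*Proof.* Let $i=i_0,i_1,\dots$ be the nodes visited and $c_0,c_1,\dots$ the costs paid. Then

$$V_K(i)=L_i-\mathbb E\left[L_{i_K}\right]+\sum_{k=0}^{K-1}\mathbb E\left[c_k+L_{i_{k+1}}-L_{i_k}\right].\tag{2}$$

Given the history up to arrival at $i_k\in N$, the last bracket has mean $(T^\pi L-L)_{i_k}$ under $\pi$, and at least $(TL-L)_{i_k}$ under any strategy. At $t$ it is zero. In (i), a traveler starting in a recurrent class never leaves $N$, so each summand is at most $\max_{j\in N}(T^\pi L-L)_j<0$. In (ii), the summands are nonnegative, they vanish under a greedy policy, and $|\mathbb E[L_{i_K}]|\le\|L\|_\infty\Pr(i_K\ne t)$. ■

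The next proposition uses the network structure: the same arcs are available in every node-state.

**Proposition 2.** *If $TL\le L$ and a proper policy is greedy for $L$, then $L_i\ge-3Mn$ for all $i$.*

*Proof.* Suppose the policy uses $(i,j)$. Then $j$ is a best choice in some node-state, so $L_\ell\ge L_j-2M$ for every successor $\ell$ of $i$. Hence $L_i\ge(TL)_i\ge L_j-3M$. Apply this along a path of at most $n$ used arcs ending at $t$. ■

We can now prove the criterion.

**Theorem 1.** *The following are equivalent.*

*(a) The instance is bounded.*

*(b) No policy has a negative recurrent class.*

*(c) The Bellman equations have a solution $L$ for which some proper policy is greedy.*

*Proof.* Proposition 1(ii) shows that (c) implies (a), and (a) implies (b) by the definitions. Assume (b). Let $L^0_i$ be $M$ times the least number of arcs on a path from $i$ to $t$. The first arc of such a path costs less than $M$, so $TL^0<L^0$. Define

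$$L^{k+1}=\tfrac12\left(L^k+TL^k\right).\tag{3}$$

If $TL^k<L^k$, then $L^{k+1}<L^k$, and therefore

$$TL^{k+1}\le TL^k<L^{k+1}.\tag{4}$$

Thus the labels decrease and $TL^k<L^k$ for every $k$. By Proposition 1(i) and (b), every policy greedy for $L^k$ is proper. By Proposition 2, the labels converge to a finite $L$, and (3) gives $TL=L$. As there are finitely many policies, one of them is greedy for infinitely many $L^k$. It is proper, and by continuity it is greedy for $L$. ■

By Proposition 1(ii), the policy in (c) has cost $L_i$ from each node $i$, and every strategy that reaches $t$ with probability one has $\liminf_K V_K(i)\ge L_i$. Moreover, all strategies, arriving or not, have $V_K(i)\ge-2\|L\|_\infty$. Allowing memory or randomization therefore creates no further unbounded instances.

The restriction to arriving strategies cannot be removed from this optimality statement, and it is also needed when reading the Bellman equations in [6] as a test of optimality. At a node with only a free self-loop and a unit-cost arc to the destination, arriving costs one while waiting forever costs zero. Appendix B shows that (b) remains the criterion for a finite optimal solution when non-arriving policies compete, provided that their total costs are defined.

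## 3 Detecting negative classes

Standard algorithms evaluate policies by solving linear equations. Write $T^\pi L=b^\pi+P^\pi L$, where $b^\pi$ lists the expected one-stage costs and $P^\pi$ is the matrix of transition probabilities within $N$. The singularity test of [6, Proposition 2] follows from the familiar maximum principle.

**Proposition 3.** *The matrix $I-P^\pi$ is nonsingular if and only if $\pi$ is proper. In that case, the unique solution $L^\pi$ of $T^\pi L=L$ satisfies $L^\pi\le L$ whenever $T^\pi L\le L$.*

*Proof.* If $\mathcal C$ is a recurrent class, the $|\mathcal C|$ rows of $I-P^\pi$ indexed by it vanish outside $\mathcal C$ and each has sum zero, so they are dependent. Now let $\pi$ be proper and suppose that $x\le P^\pi x$. With $x_t=0$, each $x_i$ is at most a positively weighted average of the $x_j$ over used arcs $(i,j)$. A positive maximum of $x$ would thus spread along used arcs to $t$, so $x\le0$. Applying this to $\pm x$ when $x=P^\pi x$ gives nonsingularity. Applying it to $x=L^\pi-L$ gives the last claim. ■

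We treat the algorithms together. Each maintains a policy $\pi$ and labels $L$, and is built from two operations.

- A *scan* of a set $S\subseteq N$ resets $\pi(i,\theta)$ to a minimizer of $c^\theta_{ij}+L_j$ for all $i\in S$ and $\theta\in\Theta_i$, retaining the current choice if it is a minimizer. It then replaces $L_i$ by $(TL)_i$ simultaneously for all $i\in S$.
- An *evaluation* replaces $L$ by $L^\pi$ if $I-P^\pi$ is nonsingular, and otherwise changes nothing.

The next theorem is a stochastic version of the classical fact that cycles in the predecessor graph of a label-correcting method are negative [7]. The first invariant in its proof is standard in asynchronous policy iteration [16]. The second replaces the stationary distribution calculation of [6].

**Theorem 2.** *Starting from a proper policy and its labels, perform any sequence of scans and evaluations in which each node is scanned infinitely often. Then every recurrent class that appears is negative. From some step onward, the current policy $\pi$ has a recurrent class if the instance is unbounded, and is proper with $TL^\pi=L^\pi$ if the instance is bounded.*

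*Proof.* We claim that the labels never increase and that, at every step,

$$T^\pi L\le L\qquad\text{and}\qquad T^\pi U<U\ \text{ for some vector } U.\tag{5}$$

Initially, take $U=(I-P^\pi)^{-1}(b^\pi+\mathbf 1)$. Evaluations preserve the claim by Proposition 3. If a scan turns $(\pi,L)$ into $(\sigma,L')$, then $T^\sigma L\le L'\le L$, and so $T^\sigma L'\le L'$. Put $U'=(1-\varepsilon)L+\varepsilon U$. At a node where no choice changed, $(T^\sigma U')_i<U'_i$ for all $\varepsilon\in(0,1]$, because $T^\pi$ is affine. At any other node, the tie rule gives $(T^\sigma L)_i<(T^\pi L)_i\le L_i$, so $(T^\sigma U')_i<U'_i$ for small $\varepsilon>0$. This proves the claim, and Proposition 1(i) shows that every class that appears is negative.

After finitely many steps, only policies that occur infinitely often remain. Let $\pi$ be one of them. If it has a recurrent class, the instance is unbounded. If it is proper, then (5) and Proposition 3 bound the labels below by $L^\pi$, so they converge to some $\bar L$. Since each node is scanned infinitely often, $\bar L=T\bar L$. Then (5) gives $\bar L=T\bar L\le T^\pi\bar L\le\bar L$. Hence $\bar L=L^\pi$, and the instance is bounded by Proposition 1(ii). ■

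### 3.1 Policy iteration

Policy iteration alternates evaluations with scans of all of $N$. It stops when the matrix is singular or a scan leaves the policy unchanged. The following consequence includes [6, Proposition 3].

**Proposition 4.** *Suppose that the initial policy has no recurrent class with zero or positive average cost. Then policy iteration, with the tie rule above, never creates one, and it stops after finitely many iterations. It stops with a singular matrix if the instance is unbounded, and with a policy and labels satisfying Theorem 1(c) otherwise.*

*Proof.* If the initial policy is not proper, it has a negative class and its matrix is singular. Otherwise, apply Theorem 2 to the alternating sequence, continued indefinitely. Every class that appears is negative, so a singular matrix proves unboundedness. An unchanged proper policy is greedy for its own labels, which gives (c). One of these events must occur, since the tie rule leaves $\pi$ unchanged once $TL^\pi=L^\pi$. ■

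A proper initial policy is obtained by following any tree of paths to $t$.

### 3.2 Value iteration

Theorem 2 also covers value iteration, which performs only scans, and hybrids of the kind proposed in [6], which insert occasional evaluations. A scan that would change nothing may be counted as performed, so scan eligible lists are allowed if no node waits forever. Periodically testing the current policy for a recurrent class, and otherwise for $TL^\pi=L^\pi$, settles the instance in finite time. Here we start from the labels of a proper policy, whereas the sketch in [6] starts from infinite labels. The tie rule is also needed, as Appendix A shows.

The averaged iteration (3) requires no tie rule. It also supplies the lower bound sought in [6, Section 3.2]: by the proof of Theorem 1, neither its iterates nor the optimal labels in (c) fall below $-3Mn$ in a bounded instance. The time needed for detection can be bounded as well.

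**Proposition 5.** *If some policy has a recurrent class with average cost $-\gamma<0$, then for every $k>8Mn^2/\gamma$, each policy greedy for the iterate $L^k$ of (3) has a negative class.*

*Proof.* The induction in (4) did not use (b), so $TL^k<L^k$ still holds. Let $\sigma$ be the given policy. By (2), for any $L$ some node $i$ of its class satisfies $(TL-L)_i\le(T^\sigma L-L)_i\le-\gamma$. Each iteration therefore lowers the sum of the labels by at least $\gamma/2$. The sum is initially at most $Mn^2$, so it is below $-3Mn^2$ when $k>8Mn^2/\gamma$. By Proposition 2, each greedy policy then has a recurrent class, which is negative by Proposition 1(i). ■

## 4 Conclusion

This note reproved the criterion of Boyles and Rambha using a telescoping sum, a bound along a path, and a decreasing sequence of labels. Keeping the Bellman inequality strict removes the need for any separate treatment of classes with zero average cost. The same device justifies policy iteration, value iteration, and their hybrids in one argument, under the initialization, scanning, and tie rules of Section 3.

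The bound in Proposition 5 depends on $M/\gamma$ and is not polynomial in the input length. When node-states are listed explicitly, linear programming gives a weakly polynomial test [9]. We have not addressed whether the network structure behind Proposition 2 can lead to a strongly polynomial one.

## Appendix A An example

We illustrate the role of strictness on Provan's network [13], as used in [6]. The destination is node 5. Arc $(1,2)$ costs 3, arcs $(3,1)$ and $(4,1)$ cost 2, and arc $(2,5)$ costs 1. Arcs $(2,3)$ and $(2,4)$ independently cost $0$ or $d<0$, each with probability $1/2$. Let $\sigma$ always take the cheaper of these last two arcs, choosing $(2,3)$ in ties. Let $\pi$ do the same, except that it takes $(2,5)$ when both cost zero. Then $\pi$ is proper, while $\sigma$ has the recurrent class $\{1,2,3,4\}$, with average cost $(5+3d/4)/3$.

For $d=-7$, the vector $U=(37/12,\ 0,\ 31/6,\ 31/6,\ 1/12)^T$ satisfies $T^\sigma U=U-\frac1{12}\mathbf 1$. By Proposition 1(i), it certifies that the instance is unbounded.

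For $d=-20/3$, the labels $L=(-1,-4,1,1,0)^T$ solve the Bellman equations and $\pi$ is greedy for them. The instance is thus bounded, and (3) converges to $L$. However, $\sigma$ is also greedy for $L$, and $I-P^\sigma$ is singular. An algorithm that broke ties arbitrarily at $L$ could wrongly report unboundedness. The averaged iteration cannot make this error: the class of $\sigma$ has zero average cost, so by Proposition 1(i), $\sigma$ is greedy for none of the iterates $L^k$.

## Appendix B Policies that do not arrive

The objective in [6] is to minimize $\lim_K V_K(i)$ over all policies, simultaneously for all $i$. This presupposes that the limits exist, so assume that they do, in $[-\infty,\infty]$. Blackwell's argument [5] shows that a simultaneous minimizer then exists in every instance, bounded or not. We recall it for completeness; it is not used above.

For $0<\beta<1$, the map $L\mapsto T(\beta L)$ is a contraction in the maximum norm. Let $D$ be its fixed point. Iterating $D\le T^\sigma(\beta D)$ shows that every policy $\sigma$ has $\beta$-discounted cost at least $D$, with equality if $\sigma$ is greedy for $\beta D$. As there are finitely many policies, one of them is optimal from all nodes along a sequence $\beta\uparrow1$. The discounted cost of any policy equals $(1-\beta)\sum_{K\ge1}\beta^{K-1}V_K(i)$, which tends to $\lim_K V_K(i)$. Hence that one policy minimizes the total cost from every node.

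If a negative class exists, the minimum is $-\infty$ at its nodes. Otherwise, with $L$ as in Theorem 1(c), Proposition 1(ii) places the minimum between $L_i-\|L\|_\infty$ and $L_i$. A finite optimal solution in this sense therefore exists exactly when no policy has a negative recurrent class.
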